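# MOST LARGE GAUSSIAN MATRICES ADMIT COMPLETE STAGNATION OF GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** GMRES stagnates completely on a system of order $N$ if its first $N-1$ steps leave the residual unchanged. This paper asks what proportion of matrices have an initial residual for which this happens. We show that for real or complex Gaussian matrices, or equivalently for matrices drawn uniformly from the Frobenius unit sphere, the proportion tends to 1 as $N\to\infty$. With probability tending to 1 there are at least $2^{N-\log^2N}$ such directions in the complex case, and at least $2^{N/2-\log^2N}$ real ones in the real case. The worst-case bounds for GMRES and for optimal polynomial preconditioning then both equal 1 at every step before the last. For entries of unit variance, the result survives any fixed shift of the matrix but fails for shifts of modulus between a constant times $\sqrt{\log N}$ and $\sqrt N$. The proof constructs an invariant subspace modulo which the eigenvectors of the small eigenvalues are nearly parallel.

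**Key words.** GMRES, stagnation, polynomial preconditioning, nonnormal matrix, generalized field of values, random matrix, Schur form

**AMS subject classifications.** 65F10, 15A60, 60B20

## 1. Introduction

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and consider a nonsingular system
$$Au=b,\qquad A\in\mathbb K^{N\times N}. \tag{1}$$
At step $n$, GMRES [13] produces the shortest residual $r^{(n)}=p(A)r^{(0)}$ with $\deg p\le n$ and $p(0)=1$. Faber, Joubert, Knill, and Manteuffel [9] compared its worst case with that of the best polynomial chosen in advance, using the functions
$$\psi_{n,\mathbb K}(A)=\max_{v\in\mathbb K^N,\ \|v\|=1}\ \min_p\|p(A)v\|,\qquad \varphi_{n,\mathbb K}(A)=\min_p\|p(A)\|. \tag{2}$$
These satisfy $\psi_{n,\mathbb K}\le\varphi_{n,\mathbb K}\le1$, and both vanish at $n=N$. The worst possible behavior is therefore $\psi_{N-1,\mathbb K}(A)=1$. It occurs exactly when some nonzero $v\in\mathbb K^N$ satisfies
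$$v^*Av=v^*A^2v=\cdots=v^*A^{N-1}v=0, \tag{3}$$
that is, when the generalized field of values of these powers contains the origin. We call such $v$ a *stagnation vector* for $A$.

Matrices with stagnation vectors exist for every nonsingular spectrum [11], and they form a set of positive measure in $\mathbb R^{N\times N}$ [9, Theorem 5.1]. Zavorin, O'Leary, and Elman [17] rewrote (3) in eigenvector coordinates and analyzed special classes, including unitary matrices. Meurant [12] gave criteria for real matrices of order at most 4. For random matrices, Chen, Greenbaum, and Trogdon [6] studied GMRES on shifted Gaussian matrices, with the number of steps fixed as $N\to\infty$. These results do not indicate whether complete stagnation becomes rare or common in high dimension, and we know of no work on that question.

One might expect it to become rare. The system (3) has as many real equations as there are real parameters in the direction of $v$. For a normal matrix it is solvable only if $N$ numbers determined by the spectrum are all real and nonnegative. Nor does a fixed initial residual come close. If $G$ has independent standard Gaussian entries, its images of the successive Arnoldi vectors are independent Gaussian vectors, so $\mathbb E\|r^{(N-1)}\|^2=\|r^{(0)}\|^2/N$.

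We prove that nevertheless, over both fields,
$$\mathbb P\big(\psi_{N-1,\mathbb K}(G)=1\big)\longrightarrow1\qquad(N\to\infty),$$
and that the number of stagnation directions is exponentially large.

The idea is as follows. In eigenvector coordinates there is one equation for each eigenvalue $\lambda$, and its right side decays like a Gaussian function of $|\lambda|$. Thus the eigenvalues near the origin decide solvability. Their equations can be solved if their eigenvectors are nearly parallel, as was observed for $N=2$ in [17]. Typically these eigenvectors are not nearly parallel, but we may first factor out an invariant subspace belonging to distant eigenvalues. Each distant eigenvalue changes the angles by about $|\lambda|^{-2}$. The sum of these quantities diverges, and a suitable selection makes the angles as small as required.

Section 2 collects the facts needed about the equations and about Gaussian matrices. A deterministic solution procedure is given in §3, and the main theorem is proved in §4. Consequences and larger shifts are discussed in §5.

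## 2. General results

The letter $C$ denotes absolute constants, not always the same. A standard Gaussian $g\in\mathbb K$ has $\mathbb E|g|^2=1$, and $G\in\mathbb K^{N\times N}$ has independent entries of this kind. If $t$ is a standard Gaussian vector over $\mathbb K$ and $u\neq0$ is a complex vector, then the real or the imaginary part of $t^*u$ has variance at least $\|u\|^2/2$. Hence
$$\mathbb P(|t^*u-a|\le\eta)\le2\eta/\|u\|\qquad(a\in\mathbb C). \tag{4}$$

### 2.1. The stagnation equations

Let $A$ have a simple spectrum $\Lambda$. Choose unit right eigenvectors $r_\lambda$ and left eigenvectors $l_\lambda$ with $l_\lambda^*r_\lambda=1$, and put $P_\lambda=r_\lambda l_\lambda^*$. For $\mathbb K=\mathbb R$, we take $r_{\bar\lambda}=\bar r_\lambda$ and call a set of eigenvalues *admissible* if it is closed under conjugation. For $\mathbb K=\mathbb C$, every set is admissible. Define
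$$V_\Omega=\operatorname{span}\{r_\lambda:\lambda\in\Omega\},\qquad \kappa_\lambda(\Omega)=1/\operatorname{dist}(r_\lambda,V_{\Omega\setminus\{\lambda\}})\quad(\lambda\in\Omega).$$
Then $\kappa_\lambda(\Omega)$ is the norm of $P_\lambda$ restricted to $V_\Omega$, and it is nondecreasing in $\Omega$. For $z\in\mathbb K\setminus\Lambda$, let
$$c_\lambda=\prod_{\lambda'\in\Lambda\setminus\{\lambda\}}\frac{z-\lambda'}{\lambda-\lambda'}. \tag{5}$$
The following is a form of the stagnation system of [17].

**PROPOSITION 2.1.** *A nonzero $v\in\mathbb K^N$ is a stagnation vector for $A-zI$ if and only if*
$$v^*P_\lambda v=c_\lambda\|v\|^2\qquad(\lambda\in\Lambda). \tag{6}$$
*Any one of these equations follows from the others.*

*Proof.* Stagnation means that $v^*p(A)v=p(z)\|v\|^2$ whenever $\deg p<N$. Apply this to the Lagrange basis. The last statement follows from $\sum P_\lambda=I$ and $\sum c_\lambda=1$. □

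### 2.2. The Schur form of a Gaussian matrix

Given a finite admissible set $\Omega$, form a block upper triangular matrix with independent standard Gaussian entries above the diagonal blocks. Each point of $\Omega\cap\mathbb K$ is a diagonal block of order 1. For $\mathbb K=\mathbb R$, each pair $x\pm iy$ gives an independent block
$$\begin{pmatrix}x&b_1\\-b_2&x\end{pmatrix},\qquad b_1\ge b_2>0,\quad b_1b_2=y^2,$$
where $\Delta=b_1-b_2$ has density proportional to $\Delta e^{-\Delta^2/2}(\Delta^2+4y^2)^{-1/2}$. The last factor is decreasing, so $\mathbb P(\Delta>a)\le e^{-a^2/2}$ and $\mathbb E\Delta^2\le2$.

Let $\mathcal G(\Omega)$ be the law of this matrix up to unitary similarity over $\mathbb K$. It does not depend on the order of the blocks, and *the conditional law of $G$ given its spectrum $\Lambda$ is $\mathcal G(\Lambda)$*. These facts come from the Jacobian of the Schur decomposition, which is the same for every order; see [7] and [4, §2.1].

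The next estimate adapts the product formula of [5], [3] to cover both fields.

**LEMMA 2.2.** *For a matrix with law $\mathcal G(\Omega')$, an admissible $\Omega\subseteq\Omega'$, and $\lambda\in\Omega$,*
$$\mathbb E\,\kappa_\lambda(\Omega)^2\le\prod_{\lambda'\in\Omega\setminus\{\lambda\}}\big(1+2|\lambda-\lambda'|^{-2}\big).$$

*Proof.* Put the blocks of $\Omega$ first, ending with that of $\lambda$. Extend a unit eigenvector of this block, by back substitution, to an eigenvector $r$. Then $\kappa_\lambda(\Omega)^2$ equals $\|r\|^2$ for a block of order 1, and $\|r\|^2(1+\Delta^2|\lambda-\bar\lambda|^{-2})$ for a block of order 2.

Substitution through a diagonal block $D$ multiplies $\mathbb E\|r\|^2$ by $1+\mathbb E\|(\lambda I-D)^{-1}\|_F^2$. Write $a=|\lambda-\lambda'|^{-2}$ and $a'=|\lambda-\bar\lambda'|^{-2}$ for an eigenvalue $\lambda'$ of $D$. The factor is $1+a$ for order 1, and is at most $1+a+a'+2aa'\le(1+2a)(1+2a')$ for order 2. □

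We also use the fact that, with probability tending to 1,
$$\|G\|\le3\sqrt N,\qquad \max_\lambda\|P_\lambda\|\le N^C. \tag{7}$$
The first bound is classical. The second follows from [2] for $\mathbb K=\mathbb C$ and from [1] for $\mathbb K=\mathbb R$.

### 2.3. The eigenvalues

Let $\chi_n$ be the characteristic polynomial of a Gaussian matrix of order $n$, and let $\exp_n(\zeta)=\sum_{i=0}^n\zeta^i/i!$. Expansion in principal minors gives
$$\mathbb E\,\chi_n(\zeta)\overline{\chi_n(\zeta')}=n!\exp_n(\zeta\bar\zeta'),\qquad\text{so}\quad \mathbb E|\chi_n(\zeta)\chi_n(\zeta')|\le n!\,e^{(|\zeta|^2+|\zeta'|^2)/2}. \tag{8}$$

The joint eigenvalue densities [10], [7] give a rule for the expectation of a sum over eigenvalues or pairs of eigenvalues. One integrates over their positions, replaces the other eigenvalues by those of a Gaussian matrix of the remaining order, and inserts the following weight.

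| Sum over | Weight |
|---|---|
| $\lambda$, for $\mathbb K=\mathbb C$ | $e^{-\lvert\lambda\rvert^2}\lvert\chi_{N-1}(\lambda)\rvert^2/(\pi(N-1)!)$ |
| real $\lambda$ | $a_Ne^{-\lambda^2/2}\lvert\chi_{N-1}(\lambda)\rvert$ |
| real $\lambda\ne\lambda'$ | $\lvert\lambda-\lambda'\rvert e^{-(\lambda^2+\lambda'^2)/2}\lvert\chi_{N-2}(\lambda)\chi_{N-2}(\lambda')\rvert/(2\sqrt{2\pi}(N-2)!)$ |
| pairs $\lambda,\bar\lambda$, with $\lambda=x+iy$, $y>0$ | $2y\,w(\lambda)\lvert\chi_{N-2}(\lambda)\rvert^2/(\sqrt{2\pi}(N-2)!)$ |

The last three rows concern $\mathbb K=\mathbb R$. Here $a_N$ is a normalizing constant and $w(\lambda)=e^{y^2-x^2}\operatorname{erfc}(\sqrt2y)\le e^{-|\lambda|^2}$.

The one-point densities $\varrho_1$ are bounded uniformly in $N$ and converge pointwise [10], [7], [8]. The limit is $(2\pi)^{-1/2}$ for real eigenvalues of a real matrix, and it is at least $1/C$ on $\operatorname{Im}\lambda\ge1$ over either field. For $\mathbb K=\mathbb C$, the two-point density satisfies $\varrho_2(\lambda,\lambda')\le\varrho_1(\lambda)\varrho_1(\lambda')$. For $\mathbb K=\mathbb R$ and points in the upper half-plane, the Pfaffian formula [14] gives
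$$\varrho_2(\lambda,\lambda')\le\varrho_1(\lambda)\varrho_1(\lambda')+C\,w(\lambda)w(\lambda')|\lambda-\lambda'|^2\,|\exp_{N-2}(\lambda\lambda')|^2. \tag{9}$$

**LEMMA 2.3.** *For large $N$, a fixed square of area $a$ in $\{\operatorname{Im}\lambda\ge1\}$ is free of eigenvalues with probability at most $C/a$.*

*Proof.* The last term in (9) is locally bounded uniformly in $N$, and its limit is at most $C|\lambda-\lambda'|^2e^{-|\lambda-\bar\lambda'|^2}$. The number of eigenvalues in the square thus has mean at least $a/C$ and variance at most $Ca$ for large $N$. Apply Chebyshev's inequality. □

Write $\Lambda(a)=\{\lambda\in\Lambda:|\lambda|\le a\}$.

**LEMMA 2.4.** *Fix $z\in\mathbb K$ and $\epsilon>0$. There is $K\ge1$ such that, for large $N$, the following hold with probability at least $1-\epsilon$.*

(a) $\sum_\lambda|c_\lambda|e^{|\lambda|^2/4}\le K$.

(b) *For every $a\ge1$ we have $|\Lambda(a)|\le Ka^3$, and for every $\lambda\in\Lambda(a)$,*
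$$\prod_{\lambda'\in\Lambda(a)\setminus\{\lambda\}}(1+2|\lambda-\lambda'|^{-2})\le\exp(Ka^{5/4}).$$

(c) *The set $\Lambda(K)\cap\mathbb K$ is nonempty.*

*Proof.* For (a), we bound the expectation using the table and (8). Over $\mathbb C$ it is at most $e^{|z|^2/2}\int_{\mathbb C}e^{-|\lambda|^2/4}$. Over $\mathbb R$, the identity $c_\lambda=\chi_{N-1}(z)/\chi_{N-1}(\lambda)$ shows that the real eigenvalues contribute $e^{z^2/2}\varrho_1(z)\int_{\mathbb R}e^{-\lambda^2/4}$. For nonreal eigenvalues,
$$|c_\lambda|=\frac{|z-\lambda|\,|\chi_{N-2}(z)|}{2y\,|\chi_{N-2}(\lambda)|},$$
so they contribute at most $Ce^{z^2/2}\int_{\mathbb C}|z-\lambda|e^{-|\lambda|^2/4}$. Markov's inequality gives (a).

For (b), note that the two-point densities above, including that of two real eigenvalues, are uniformly bounded for $|\lambda-\lambda'|\le2$. Hence the number $n_Q$ of eigenvalues in a unit lattice square $Q$ satisfies $\mathbb En_Q^2\le C$. Also, two points of $\Lambda(a)$ lie within distance $\eta\le1$ with probability at most $Ca^2\eta$. (Over $\mathbb R$, a close pair not covered by these densities or by conjugation includes a nonreal eigenvalue within $\eta$ of the real axis.)

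Take a union bound over $a=1,2,4,\dots$. For large $K'$, with probability close to 1 and for all $a\ge1$, the gaps in $\Lambda(a)$ exceed $a^{-3}/K'$ and the squares meeting $\{|\lambda|\le a\}$ satisfy $\sum n_Q^2\le K'a^{11/5}$. This bounds $|\Lambda(a)|$. By the Cauchy–Schwarz inequality, the logarithm of the product is at most
$$C\log(2K'a)\sum_Q\frac{n_Q}{1+\operatorname{dist}(\lambda,Q)^2}\le C\sqrt{K'}\,a^{11/10}\log(2K'a).$$

Over $\mathbb C$, (c) follows from Lemma 2.3. Over $\mathbb R$ we use the signs $s(x)=\operatorname{sgn}\chi_N(x)$, as in [16]. We have $s(x+L)-s(x)=2\sum_{x<\lambda<x+L}\operatorname{sgn}\chi_N'(\lambda)$. Squaring, and using the third row of the table and (8), gives
$$\frac{1-\mathbb E\,s(x)s(x+L)}2\longrightarrow\frac1{\sqrt{2\pi}}\Big(L-\int_0^L(L-u)ue^{-u^2/2}du\Big)=\frac1{\sqrt{2\pi}}\int_0^Le^{-u^2/2}du.$$
The right side tends to $1/2$ as $L\to\infty$. So for $m$ fixed points far enough apart, the average of their signs has mean square at most $2/m$ for large $N$. This average is $\pm1$ if no real eigenvalue lies between the points. Taking $m$ large proves (c). □

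## 3. A procedure for solving the equations

This section is deterministic. Let
$$A=\begin{pmatrix}\mu&t^*\\0&B\end{pmatrix}$$
be a matrix over $\mathbb K$ with simple eigenvalues, and let $J$ be the spectrum of $B$. Here $r_\lambda$, $l_\lambda$, and $V_\Omega$ refer to $B$, while $P_\lambda$ refers to $A$. With $x^*=t^*(B-\mu I)^{-1}$, the right and left eigenvectors of $A$ for $\lambda\in J$ are $(x^*r_\lambda,r_\lambda)$ and $(0,l_\lambda)$.

Let $E$ be the real vector space of $\alpha\in\mathbb C^J$, subject to $\alpha_{\bar\lambda}=\bar\alpha_\lambda$ if $\mathbb K=\mathbb R$, with the $\ell^1$ norm. Given $c\in E$, we seek a nonzero root of
$$\Psi_A(v)=\big(v^*P_\lambda v-c_\lambda\|v\|^2\big)_{\lambda\in J}\in E.$$

Let $S,T\subseteq J$ be disjoint and admissible, let $\Pi$ be the orthogonal projector onto $V_S$, and put $\nu=(1+\|\Pi x\|^2)^{1/2}$. Define
$$(d_\lambda,f_\lambda,\gamma_\lambda)=\begin{cases}((I-\Pi)r_\lambda,\ r_\lambda,\ c_\lambda),&\lambda\notin S,\\ (\Pi l_\lambda,\ l_\lambda,\ \bar c_\lambda),&\lambda\in S.\end{cases}$$
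Suppose that $\|d_\lambda\|\le\theta$ on $T$, where $0<\theta\le1$. Set $\omega_\lambda=\theta$ on $T$, $\omega_\lambda=\|d_\lambda\|/\theta$ on $S$, and $\omega_\lambda=1$ elsewhere. Then
$$\|d_\lambda\|\le\omega_\lambda,\qquad |d_{\lambda'}^*f_\lambda|\le\omega_{\lambda'}\omega_\lambda. \tag{10}$$
Indeed, if both or neither of $\lambda,\lambda'$ lie in $S$, then $d_{\lambda'}^*f_\lambda=d_{\lambda'}^*d_\lambda$. If only $\lambda$ does, then $d_{\lambda'}^*f_\lambda$ and $d_\lambda^*f_{\lambda'}$ both have modulus $|r_{\lambda'}^*d_\lambda|\le\|d_\lambda\|$.

For $\alpha\in E$, let
$$h=\sum_\lambda\frac{\alpha_\lambda d_\lambda}{\omega_\lambda},\qquad v(\alpha)=\frac1\nu\begin{pmatrix}1\\-\Pi x\end{pmatrix}+\begin{pmatrix}0\\h\end{pmatrix},\qquad Y_\lambda(\alpha)=\frac{h^*f_\lambda\pm x^*d_\lambda/\nu}{\omega_\lambda},$$
with the minus sign for $\lambda\in S$. The vector $v(\alpha)$ has entries in $\mathbb K$, and $\|v(0)\|=1$. By (10), $v$ and each $Y_\lambda$ have Lipschitz constant at most 1.

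For $\lambda\notin S$ we have $l_\lambda^*h=\alpha_\lambda/\omega_\lambda$, which gives $v^*P_\lambda v=\alpha_\lambda Y_\lambda$. For $\lambda\in S$ we have $r_\lambda^*h=\alpha_\lambda/\omega_\lambda$, which gives $v^*P_\lambda v=\overline{\alpha_\lambda Y_\lambda}$. Thus $\Psi_A(v(\alpha))=0$ becomes
$$\alpha_\lambda Y_\lambda(\alpha)=\gamma_\lambda\|v(\alpha)\|^2\qquad(\lambda\in J). \tag{11}$$

Some of the divisors $Y_\lambda$ may be small. As is customary in small divisor problems, we introduce the equations in stages. Partition $J$ into admissible sets $J_0,J_1,\dots$, and suppose that numbers $\eta_0\ge\eta_1\ge\cdots>0$ satisfy
$$\Gamma_k:=\sum_{\lambda\in J_k}|c_\lambda|\le2^{-k}\eta_k\min(1,\eta_k)/100. \tag{12}$$
Let $\Phi_k(\alpha)$ have entries $\gamma_\lambda\|v(\alpha)\|^2/Y_\lambda(\alpha)$ on $J_0\cup\dots\cup J_k$ and zeros elsewhere. Start with $\alpha^0=0$. At stage $k$, apply the *test*
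$$|Y_\lambda(\alpha^k)|\ge\eta_k\qquad(\lambda\in J_k). \tag{13}$$
If it is passed, let $\alpha^{k+1}$ be the limit of the iterates of $\Phi_k$ starting from $\alpha^k$.

**LEMMA 3.1.** *These limits exist as long as the tests are passed. If all tests are passed, the final vector $v$ satisfies $\Psi_A(v)=0$ and $1/2\le\|v\|\le2$, and the real derivative $\Psi_A'(v)$ has a right inverse of norm at most $4/\min\{\eta_k:J_k\ne\emptyset\}$.*

*Proof.* We show inductively that $\|\alpha^{k+1}-\alpha^k\|\le4\Gamma_k/\eta_k$. On the ball of this radius about $\alpha^k$, (12) gives $\|\alpha-\alpha^i\|\le0.08\min(1,\eta_i)$ for all $i\le k$. There $|Y_\lambda|\ge\eta_i/2$ for $\lambda\in J_i$, and $0.92\le\|v\|\le1.08$. Consequently
$$\|\Phi_k'\|\le\sum_{i\le k}\Gamma_i\big(6/\eta_i+8/\eta_i^2\big)<1/2.$$
The vector $\Phi_k(\alpha^k)-\alpha^k$ is supported on $J_k$ and has norm at most $2\Gamma_k/\eta_k$. So $\Phi_k$ is a contraction of the ball into itself, completing the induction.

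At the last stage, $\Psi_A(v(\alpha))$ equals $\operatorname{diag}(Y_\lambda)(\alpha-\Phi_k(\alpha))$, apart from conjugation of the entries in $S$. The derivative of this expression at the fixed point is $\operatorname{diag}(Y_\lambda)(I-\Phi_k')$, and the bound follows. □

## 4. Stagnation vectors for Gaussian matrices

Put $\beta=1$ for $\mathbb K=\mathbb C$ and $\beta=2$ for $\mathbb K=\mathbb R$. This is the order of the Schur block of a nonreal eigenvalue.

**THEOREM 4.1.** *Let $G\in\mathbb K^{N\times N}$ have independent standard Gaussian entries, and fix $z\in\mathbb K$. With probability tending to 1 as $N\to\infty$, the matrix $G-zI$ has at least $2^{N/\beta-\log^2N}$ pairwise nonparallel stagnation vectors in $\mathbb K^N$. In particular, with probability tending to 1,*
$$\psi_{n,\mathbb K}(G-zI)=\varphi_{n,\mathbb K}(G-zI)=1\qquad\text{for all }n<N.$$

*Proof.* The construction has six steps.

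**Step 1: Isolate the inner eigenvalues.** Fix $\epsilon>0$ and take $K$ from Lemma 2.4. All probabilities and expectations below are restricted to the event of that lemma, which depends only on $\Lambda$. We shall choose, in this order, a large $R\ge K$, a small $\delta>0$, a large integer $s_0$, and finally a large $N$. An event is called *negligible* if these choices make its probability at most $\epsilon$. Only a fixed number of such events will be discarded.

Let $\mu$ be the eigenvalue in $\mathbb K$ of least modulus, and put
$$\Lambda_0=\Lambda\big((\log N)^{3/5}\big),\qquad J=\Lambda_0\setminus\{\mu\},\qquad T=\Lambda(R)\setminus\{\mu\}.$$
Given $\Lambda$, let $A$ have law $\mathcal G(\Lambda_0)$. Write it as in §3, so that $B$ has law $\mathcal G(J)$ and $t$ is an independent standard Gaussian vector. The numbers $c_\lambda$ are still those of the full spectrum $\Lambda$. Steps 2–5 show that, outside negligible events, there is $v$ with
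$$\Psi_A(v)=0,\qquad\tfrac12\le\|v\|\le2,\qquad \Psi_A'(v)\text{ has a right inverse of norm at most }N. \tag{14}$$

**Step 2: Choose a sparse set of distant eigenvalues.** For $s\ge s_0$, let
$$\rho_s=\delta^{-s},\qquad m_s=\big\lfloor\delta^2\rho_s/\sqrt{\log\rho_s}\big\rfloor,\qquad\tau_s=\beta m_s^2/\rho_s^2,$$
and write $\rho=\rho_{s_0}$. Then $\tau_s\le2\delta^4$ and $\tau_s\sim\beta\delta^4/(s\log(1/\delta))$. Let $s_1$ be the first index with $\sum_{s=s_0}^{s_1}\tau_s\ge R$. Comparison with the harmonic series gives $s_1\le Ms_0$, where $M$ depends only on $R$ and $\delta$.

Divide the square $\rho_s(1+[0,\delta]+i[\delta,2\delta])$ into $m_s^2$ equal square cells. In each cell, consider the concentric square of half the side, and pick one eigenvalue from it, by a fixed rule, if there is one. These eigenvalues, together with their conjugates if $\mathbb K=\mathbb R$, form $\mathcal C_s$. Put $\mathcal C=\bigcup_{s=s_0}^{s_1}\mathcal C_s$. For large $N$ we have $\mathcal C\subseteq J\setminus T$, and
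$$|\mathcal C|\le\rho^{2M},\qquad\sum_{\lambda\in\mathcal C}|\lambda|^{-2}\le R+1.$$
The cells have side at least $\sqrt{\log\rho_s}/\delta$. Lemma 2.3 and summation over the grid give
$$\mathbb E\Big(1-\frac{|\mathcal C_s|}{\beta m_s^2}\Big)\le C\delta^2,\qquad\sum_{\lambda'\in\mathcal C_s\setminus\{\lambda\}}|\lambda-\lambda'|^{-2}\le C\delta^2\quad(\lambda\in\mathcal C_s). \tag{15}$$

We need the following bound for $B$, which is uniform in $\delta$ and $s_0$. If $a\ge R$ and $\Omega=\mathcal C\cup(J\cap\Lambda(a))$, then
$$\mathbb E\big[\kappa_\lambda(\Omega)^2\,\big|\,\Lambda\big]\le\exp(CKa^{5/4})\qquad(\lambda\in\Omega). \tag{16}$$
To see this, take the logarithm of the product in Lemma 2.2. If $|\lambda|\le2a$, Lemma 2.4(b) bounds the contribution of $\Lambda(4a)$, and the other points contribute at most $8(R+1)$. If $|\lambda|>2a$, then $\lambda\in\mathcal C_s$ for some $s$. The points of $\Lambda(a)$ contribute at most $2Ka$, those of $\mathcal C_s$ at most $C\delta^2$, and the rest of $\mathcal C$ at most $C(R+1)$.

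**Step 3: Select $S$.** Write
$$t=\sqrt{1-\sigma^2}\,t'+\sigma t'',\qquad\sigma=e^{-\rho},$$
with independent standard Gaussian vectors $t'$ and $t''$. Define $x'$ and $x''$ from these as $x$ is defined from $t$. The selection will use only $B$ and $t'$, leaving $t''$ available for Step 5.

Let $A'$ be $A$ with $t'$ in place of $t$, in Schur order $\mu,T,\mathcal C_{s_0},\dots,\mathcal C_{s_1}$, followed by the other eigenvalues. Write its leading block through $\mathcal C_s$ as
$$\begin{pmatrix}A_s&Z_s\\0&B_s\end{pmatrix}, \tag{17}$$
where $B_s$ has spectrum $\mathcal C_s$. Put $n=1+|T|\le KR^3$.

Suppose that subsets $S_j\subseteq\mathcal C_j$ have been chosen for $j<s$. Let $Q_s$ project orthogonally onto the complement of the invariant subspace of $A'$ belonging to their union. Take the QR factorization
$$Q_s[e_1,\dots,e_n]=[q_1,\dots,q_n]\,U_s,$$
with positive diagonal in $U_s$. Thus $U_{s_0}=I$. The $q_i$ are determined by $A_s$ and are supported on its coordinates. Hence the vectors $g_i=Z_s^*q_i$ are independent standard Gaussian vectors, independent also of $B_s$.

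*A block of $B_s$ is put into $S_s$ if the mean squared modulus of the corresponding $\beta$ entries of $g_1$ is at most 1.* Over either field, this mean is an exponential variable $\xi$ of mean 1. Put
$$p=\mathbb P(\xi\le1)=1-1/e,\qquad p'=\mathbb E[\xi;\,\xi\le1]=1-2/e,\qquad D=\operatorname{diag}(p',p,\dots,p).$$
Finally, let $S=\bigcup S_s$. Given $\Lambda$, it is determined by $B$ and the projection of $t'$ onto $V_{T\cup\mathcal C}$.

**Step 4: Compute the effect of the selection.** The matrix (17) has order at most $Cm_s^2$. It differs from a normal block diagonal matrix with the same eigenvalues by its Gaussian entries and by blocks of norm at most $\Delta$. The usual net estimate for Gaussian matrices and the tail bound for $\Delta$ show that this difference has norm at most $Cm_s$, except with probability $Ce^{-m_s}$. The union of these exceptions is negligible, and we discard it. Then
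$$\|A_s\|\le C\delta\rho_s,\qquad\|B_s-\rho_sI\|\le C\delta\rho_s,\qquad\|Z_s\|\le Cm_s.$$
The solution of $XB_s-A_sX=Z_s$ satisfies $\rho_sX=Z_s+A_sX-X(B_s-\rho_sI)$, so
$$\|X\|\le C\sqrt{\tau_s},\qquad\|X-Z_s/\rho_s\|\le C\delta\sqrt{\tau_s}.$$

Let $\Pi_s$ project orthogonally onto the invariant subspace of $B_s$ for $S_s$. The corresponding invariant subspace of (17) consists of the vectors $(Xu,u)$ with $u=\Pi_su$. With $L=Q_sX\Pi_s$ and $e\in\operatorname{span}\{e_1,\dots,e_n\}$, it follows that
$$\|Q_{s+1}e\|^2=\min_u\big(\|Q_se-Lu\|^2+\|u\|^2\big)=(Q_se)^*(I+LL^*)^{-1}(Q_se).$$
Therefore $U_{s+1}=W_sU_s$, where $W_s$ is the upper triangular Cholesky factor of the matrix $H_s$ with entries
$$(H_s)_{ij}=q_i^*(I+LL^*)^{-1}q_j=I_{ij}-\rho_s^{-2}g_i^*\Pi_sg_j+O(\delta\tau_s). \tag{18}$$

We compare $\Pi_s$ with the coordinate projector $\Pi_s^0$ onto the selected blocks. Triangularize each block of $B_s$ unitarily. An eigenvector with last nonzero coordinate 1 then has norm at most $\kappa_\lambda$, computed in $B_s$. For $\lambda\in S_s$, the associated coordinate vector thus has squared distance at most $\kappa_\lambda^2-1$ from the range of $\Pi_s$. The two projectors have equal rank, so Lemma 2.2 and (15) give
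$$\mathbb E\|\Pi_s-\Pi_s^0\|_F^2\le2\,\mathbb E\sum_{\lambda\in\mathcal C_s}(\kappa_\lambda^2-1)\le C\delta^2m_s^2.$$
Given $B_s$ and $S_s$, the entries of each $g_j$ are centered and uncorrelated, with variance at most 2. By the Cauchy–Schwarz inequality,
$$\mathbb E|g_i^*(\Pi_s-\Pi_s^0)g_j|\le C\delta m_s^2.$$
Given $\Lambda$, the quantity $g_i^*\Pi_s^0g_j$ is a sum of independent block contributions, with mean $|\mathcal C_s|D_{ij}$ and variance at most $Cm_s^2$. Since $m_s\ge1/\delta$ for large $s_0$, (15) and (18) imply
$$\mathbb E\|H_s-e^{-\tau_sD}\|\le C_{K,R}\,\delta\tau_s.$$

We have $H_s\preceq I$ and $\|H_s-I\|\le C\tau_s$. Thus each $W_s$ is a contraction, and $H_s$ lies in a neighborhood of $I$ on which the Cholesky factor is Lipschitz. Telescoping the product $U=U_{s_1+1}=W_{s_1}\cdots W_{s_0}$ yields
$$\mathbb E\|U-e^{-RD/2}\|\le C_{K,R}\,\delta. \tag{19}$$

We now read off what this says about $S$. The invariant subspace of $A'$ for $S$ is $\{(x'^*u,u):u\in V_S\}$. The squared distance to it from $(a,u)$, where $u\in V_T$, is
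$$\|U(a,u)\|^2=\frac{|a-x'^*\Pi u|^2}{1+\|\Pi x'\|^2}+\|(I-\Pi)u\|^2.$$
The first term corresponds to the first row of $U$, and the second to its trailing block. Since $\delta$ is chosen after $R$, (19) shows that outside a negligible event
$$1+\|\Pi x'\|^2\le2e^{p'R},\qquad\|d_\lambda\|^2\le2e^{-pR},\qquad|x'^*\Pi r_\lambda|\le e^{-R}\quad(\lambda\in T).$$
We may also assume that $|S|\ge3$. Otherwise at most two of the $W_s$ differ from $I$, and $\|U-I\|\le C_{K,R}\delta$, which is negligible by (19).

To return to $x$, note that $\Pi=\sum_{\lambda\in S}d_\lambda r_\lambda^*$ and $\|d_\lambda\|=\kappa_\lambda(S)\le\kappa_\lambda(\mathcal C)$ on $S$. By (16), $\mathbb E\|\Pi x''\|\le C_{K,R}\rho^{2M}$. So $\sigma\|\Pi x''\|\le e^{-R}$ outside a negligible event, and then
$$|S|\ge3,\qquad\nu\le2e^{p'R/2},\qquad\|d_\lambda\|\le\theta:=2e^{-pR/2},\qquad|x^*\Pi r_\lambda|\le2e^{-R}\quad(\lambda\in T). \tag{20}$$

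**Step 5: Verify the tests.** Put $R_k=2^kR$, and define $k_*$ by $R_{k_*-1}<\rho\le R_{k_*}$. Let $J_0=T$. For $k\ge1$, let $J_k$ consist of the $\lambda\in J\setminus\mathcal C$ with $R_{k-1}<|\lambda|\le R_k$, together with all of $\mathcal C$ when $k=k_*$. Take
$$\eta_0=100K,\qquad\eta_k=\exp(-R_k^{3/2})\quad(k\ge1).$$
Lemma 2.4(a) gives $\Gamma_0\le K$ and $\Gamma_k\le Ke^{-R_k^2/16}$, so (12) holds for large $R$. We bound the probability that (20) holds, a test is reached, and that test fails. There are four cases. In the last three we use from (20) only $|S|\ge3$, $\nu\le e^R$, and the bound on $\|d_\lambda\|$.

(i) *Eigenvalues in $T$.* We have $x^*r_\lambda=t^*r_\lambda/(\lambda-\mu)$. By (4), all these numbers have modulus at least $R^{-5}/2$, except with probability $2K/R$. Then (20) gives
$$|Y_\lambda(0)|=\frac{|x^*r_\lambda-x^*\Pi r_\lambda|}{\nu\theta}\ge\tfrac14\big(R^{-5}/2-2e^{-R}\big)e^{(p-p')R/2}\ge100K$$
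for large $R$. This is where the selection rule is used, through $p>p'$.

(ii) *Eigenvalues $\lambda\in J_k\setminus\mathcal C$, with $k\ge1$.* Let $\Omega=\mathcal C\cup J_0\cup\dots\cup J_{k-1}$. Condition on $\Lambda$, on $B$, and on the projections of $t'$ and $t''$ onto $V_\Omega$. Since $V_\Omega$ is invariant under $(B-\mu I)^{-1}$, this determines $S$, $\Pi x$, the earlier tests, and $\alpha^k$.

Let $u$ be the component of $r_\lambda$ orthogonal to $V_\Omega$, so that $\|u\|\ge1/\kappa_\lambda(\Omega\cup J_k)$. Then $Y_\lambda(\alpha^k)$ is a determined number plus $t^*u/(\nu(\lambda-\mu))$. By (4), the conditional probability of failure is at most $4R_ke^R\eta_k\kappa_\lambda(\Omega\cup J_k)$. By (16), the total probability is at most
$$\sum_{k\ge1}4KR_k^4\exp\big(R+CKR_k^{5/4}-R_k^{3/2}\big).$$
This tends to zero as $R\to\infty$, uniformly in the later parameters.

(iii) *Eigenvalues in $\mathcal C\setminus S$.* Let $\Omega=J_0\cup\dots\cup J_{k_*-1}\subseteq\Lambda(\rho)$ and $V=V_{S\cup\Omega}$. Condition on $\Lambda$, $B$, and $t'$, and then on the projection of $t''$ onto $V$. This determines $\alpha^{k_*}$. The argument in (ii), applied to $\sigma t''$, bounds the conditional probability of failure at $\lambda$ by $C\rho^Me^{R+\rho}\eta_{k_*}\kappa_\lambda(\mathcal C\cup\Omega)$. The total probability is at most
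$$C\rho^{3M}\exp\big(R+\rho+CK\rho^{5/4}-\rho^{3/2}\big),$$
which tends to zero as $s_0\to\infty$.

(iv) *Eigenvalues $\lambda\in S$.* Keep $\Omega$ and $V$ as in (iii). The restriction of $B$ to $V_{\mathcal C\cup\Omega}$ has mean squared Frobenius norm bounded by a fixed power of $\rho$. Outside a negligible event, therefore, $\|(B-\mu I)|_V\|\le e^\rho/2$. Given $\Lambda$, $B$, and $t'$, the projection of $x$ onto $V$ is then Gaussian, with covariance at least $e^{-4\rho}I$ in real orthonormal coordinates.

For $\alpha$ supported on $\Omega$, the vector $h$ is orthogonal to $V_S$, so $\|v(\alpha)\|^2=1+\|h\|^2$. Hence the earlier tests and $\alpha^{k_*}$ depend on $x$ only through $\|\Pi x\|$ and the projection of $x$ onto $V\ominus V_S$.

Since $|S|\ge3$, we can choose three real orthonormal coordinates $\xi=(\xi_1,\xi_2,\xi_3)$ of $\Pi x$ so that the real or the imaginary part of $x^*d_\lambda/\|d_\lambda\|$ is $a\xi_1$, with $a\ge1/\sqrt2$. Condition on the other coordinates in $V$. The density of $\xi$ is then at most $e^{6\rho}$. Failure at $\lambda$ implies
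$$\|\xi\|\le e^R,\qquad|\xi_1-\zeta(\|\xi\|)|\le2e^{2R}\eta_{k_*}$$
for a measurable function $\zeta$ determined by the conditioning.

On a sphere of radius $r$ in $\mathbb R^3$, a slab of width $\ell$ cuts out area at most $2\pi r\ell$. The set above thus has volume at most $Ce^{4R}\eta_{k_*}$. The total probability is at most $C\rho^{2M}\exp(4R+6\rho-\rho^{3/2})$, which also tends to zero.

All tests are therefore passed outside negligible events. For nonempty $J_k$ and large $N$, we have $\eta_k\ge\exp(-C(\log N)^{9/10})$. Lemma 3.1 now gives (14).

**Step 6: Restore the outer eigenvalues.** Let $F$ be any admissible subset of $\Lambda_1=\Lambda\setminus\Lambda_0$. Given $\Lambda$, the Schur form of $G$ in the order $F,\Lambda_0,\Lambda_1\setminus F$ is
$$\begin{pmatrix}A_-&Z_-&*\\0&A&Z_+\\0&0&A_+\end{pmatrix}.$$
The middle block has law $\mathcal G(\Lambda_0)$ for every $F$. Construct $v$ as in (14), independently of the other blocks, and put $v_0=(0,v,0)$. From now on, eigenvectors and projectors refer to $G$, and we discard the event that (7) fails.

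Let $\Psi(u)=(u^*P_\lambda u-c_\lambda\|u\|^2)_{\lambda\ne\mu}$. Let $\Psi_0$ be the same map with $c_\lambda$ replaced by zero on $\Lambda_1$. On vectors supported in the middle block, $\Psi_0$ is $\Psi_A$ padded with zeros. In particular, $\Psi_0(v_0)=0$.

For $\lambda\in\Lambda_1\setminus F$, take a unit right eigenvector $\hat r$ of $A_+$. It extends to the eigenvector $(*,(\lambda I-A)^{-1}Z_+\hat r,\hat r)$ of $G$, which has norm at most $\|P_\lambda\|$. For $\lambda\in F$, take a unit left eigenvector $\hat l$ of $A_-$. In the two cases put, respectively,
$$y_\lambda=v^*(\lambda I-A)^{-1}Z_+\hat r,\qquad y_\lambda=\hat l^*Z_-(\lambda I-A)^{-1}v.$$
Given the diagonal blocks and $v$, these are Gaussian, with variance at least $1/(144N)$ when $\|\lambda I-A\|\le6\sqrt N$. By (4), all have modulus at least $N^{-2}$, except with probability $CN^{-1/2}$.

An increment $a(0,0,\hat r)$ changes entry $\lambda$ of $\Psi_0$ by $ay_\lambda$ to first order, and an increment $a(\hat l,0,0)$ changes it by $\bar ay_\lambda$. Neither changes the other entries in $\Lambda_1$ to first order. We can thus prescribe those entries and then correct the entries in $J$ using (14). Over $\mathbb R$, conjugate increments combine to give real vectors. By (7), this produces a right inverse $\mathcal R$ of $\Psi_0'(v_0)$ of norm at most $N^C$. The second derivative of $\Psi_0$ is also bounded by $N^C$.

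By Lemma 2.4(a),
$$\sum_{\lambda\in\Lambda_1}|c_\lambda|\le\varepsilon_N:=K\exp\big(-(\log N)^{6/5}/4\big),$$
which decays faster than every power of $N$. The map $e\mapsto e-\Psi(v_0+\mathcal Re)$ moves the origin by at most $4\varepsilon_N$. On the ball of radius $8\varepsilon_N$, its Lipschitz constant is at most $N^C\varepsilon_N$. Its fixed point gives a root $v_F$ of $\Psi$ within $N^C\varepsilon_N$ of $v_0$. By Proposition 2.1, $v_F$ is a stagnation vector.

For unit eigenvectors, $v_0^*r_\lambda=0$ on $F$, while $|v_0^*r_\lambda|\ge N^{-2}/\|P_\lambda\|$ on $\Lambda_1\setminus F$. So, for an absolute constant $C_1$,
$$F=\{\lambda\in\Lambda_1:|v_F^*r_\lambda|<N^{-C_1}\|v_F\|\}. \tag{21}$$
Call $F$ *good* if some stagnation vector satisfies (21). Different good sets give nonparallel vectors.

We have bounded the conditional probability, given $\Lambda$, that $F$ is not good by a quantity independent of $F$, whose mean is at most $C\epsilon$. By Markov's inequality, at least half the admissible sets are good, with probability at least $1-C\epsilon$. There are at least $2^{|\Lambda_1|/\beta}$ admissible sets, and $|\Lambda_0|\le K(\log N)^{9/5}$. Since $\epsilon$ was arbitrary, the theorem follows. □

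## 5. Observations and open questions

We record some consequences and limits of the result.

1. The matrices with a stagnation vector form a cone. For $z=0$, Theorem 4.1 therefore says that they occupy a fraction tending to 1 of the Frobenius unit sphere. Matrices with $\psi_{n,\mathbb K}<\varphi_{n,\mathbb K}$ for some $n$, such as those of [9] and [15], lie in the complement. The size of this set was left open in [9, §5]; its fraction tends to zero.

2. The eigenvalues alone do not cause the stagnation. For a normal matrix, (6) requires every $c_\lambda\ge0$. For $N\ge3$ this fails almost surely for the spectrum of $G$. Indeed, $c_\lambda$ is almost surely nonreal when $\lambda$ is nonreal, and a nonsingular Hermitian matrix has $v^*A^2v>0$.

3. Although $\|G\|$ is of order $\sqrt N$, a much smaller shift removes complete stagnation.

**THEOREM 5.1.** *Let $G$ be as in Theorem 4.1. There is an absolute constant $C_0$ such that, if the deterministic shifts $z=z_N\in\mathbb K$ satisfy $C_0\log N\le|z|^2\le N$, then $\varphi_{N-1,\mathbb K}(G-zI)\le1/N$ with probability tending to 1.*

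*Proof.* Let $c^0_\lambda$ be the numbers (5) for the shift 0. Then
$$c_\lambda=\vartheta\,c_\lambda^0\,\frac{\lambda}{\lambda-z},\qquad\vartheta=\frac{\chi_N(z)}{\chi_N(0)}.$$
Outside an event of arbitrarily small probability, (7) holds and $c^0$ satisfies Lemma 2.4(a). Since the one-point densities are bounded, we may also assume that no eigenvalue is within $1/N$ of $0$ or $z$.

Put $m=\lfloor|z|^2/2\rfloor$. Then $|\lambda|^me^{-|\lambda|^2/4}\le(2m/e)^{m/2}\le|z|^me^{-m/2}$. Lagrange interpolation gives
$$|z|^{m-1}=\Big|\sum_\lambda c_\lambda\lambda^{m-1}\Big|\le|\vartheta|\,KN|z|^me^{-m/2}.$$
Some $\lambda$ has $|c_\lambda^0|\ge1/N$, and for this eigenvalue $|c_\lambda|\ge e^{m/2}/(4KN^4)$. The matrix $P_\lambda/c_\lambda$ equals $p(G-zI)$ for a polynomial of degree $N-1$ with $p(0)=1$. Over $\mathbb R$, taking real parts of the coefficients does not increase its norm. Hence $\varphi_{N-1,\mathbb K}(G-zI)\le KN^Ce^{-m/2}$, which gives the result. □

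4. We do not know where, between bounded shifts and those of Theorem 5.1, each of the two functions leaves the value 1. If $\psi_{N-1,\mathbb K}$ does so on a smaller scale, then the behavior $\psi<\varphi=1$ discovered in [9] is typical for the shifts in between.

5. The proof gives no useful rate of convergence, since the series $\sum\tau_s$ diverges very slowly in terms of the eigenvalue moduli. It also relies on the Gaussian Schur form. Whether Theorem 4.1 holds for other distributions of independent entries is open.

## 6. Conclusions

Complete stagnation of GMRES was known to be possible for a set of matrices of positive measure. We have shown that the Gaussian measure of this set tends to 1, over both the real and the complex numbers, and that most of these matrices have exponentially many stagnation directions. For such a matrix, no bound valid for every initial residual can guarantee any reduction before step $N$.
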